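# THE SIZE AND STRENGTH OF FORMULATIONS AND SEARCH TREES FOR THE K-LOCATION PROBLEM

Claude

*Autonomous unpublished manuscript*

Nemhauser and Wolsey showed that enumerating $q$ facilities raises the ratio of lower to upper bounds for the $K$-location problem from $1-1/e$ by about $q/(eK)$. This trade-off is optimal for submodular functions given by an oracle, but that result does not apply to the location problem. We prove lower bounds for the location problem itself. They hold for fixed $K$ and large $n$, with no complexity assumption. For $n$ clients and $n$ facilities, every linear or semidefinite formulation of size at most $n^q$, $1\le q\le K$, whose constraints do not depend on the profits has ratio at most $1-1/e+O((q/K)\log(2K/q))$. An explicit linear formulation matches the order of this gain up to the logarithm. For Benders cuts, and for branch-and-bound on the standard relaxation with arbitrary disjunctions, we prove the bound without the logarithm. For branching on variables, the Nemhauser–Wolsey guarantee is exactly best possible.

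## 1. Introduction

An upper bound for an integer program can be improved in at least three ways, and each has a cost.

(a) *A larger formulation.* Variables and constraints can be added, or the linear program can be replaced by a semidefinite one.

(b) *More cuts in a master problem.* A decomposition method can start from a longer list of inequalities.

(c) *A finer partition.* A search tree can divide the feasible set into more subproblems.

Nemhauser and Wolsey [20] asked what guarantee a given amount of such effort can buy. Their leading example is the $K$-location problem. There are $m$ clients, a set $N$ of $n$ facilities and a matrix $C\ge0$ of profits. Put $v(S)=\sum_i\max_{j\in S}c_{ij}$ and $v(\emptyset)=0$. The problem is to find $V=\max\{v(S):|S|=K\}$. The standard relaxation maximizes $C\cdot x=\sum_{i,j} c_{ij}x_{ij}$ over

$$
P=\Big\{(x,y):\ \sum_jx_{ij}=1,\quad 0\le x_{ij}\le y_j\le1,\quad \sum_jy_j=K\Big\}. \tag{1.1}
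$$

When $C$ is a 0–1 matrix this is the maximum coverage problem. For $0\le q<K$ let

$$
\beta_q=1-\frac{K-q}{K}\Big(1-\frac1{K-q}\Big)^{K-q}\ \ge\ 1-\frac1e+\frac q{eK}. \tag{1.2}
$$

Cornuéjols, Fisher and Nemhauser [7] proved that $V$ is at least $\beta_0$ times the value of the relaxation. In [20] the ratio $\beta_q$ is obtained from $O(n^q)$ Benders cuts, and also from a search tree with $O(n^q)$ nodes. For general nondecreasing submodular functions, a count of function evaluations shows that this is optimal [19]. As [20] points out, that argument does not cover the location problem, whose explicit matrix might permit much better methods.

Later work has shown that $1-1/e$ is a threshold. Feige [13] proved that the ratio $1-1/e+\varepsilon$ is NP-hard to attain when $K$ is part of the input. Improving on [6], Manurangsi [18] excluded running times with exponent $o(K)$ under the gap exponential time hypothesis; see [2] for results under the ordinary hypothesis. These theorems are conditional and treat $\varepsilon$ as a constant, so they do not address gains of order $q/K$. Unconditional bounds on the size of relaxations are known for constraint satisfaction [5, 17] and for restricted formulations of capacitated location [16]. The cost of verifying exact optimality in the location problem is studied in [8].

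Our main result answers question (a) up to a logarithm. Fix $K$ and $1\le q\le K$, and let $m=n$ be large. Every linear or semidefinite formulation of size at most $n^q$ in which the profits appear only in the objective has ratio at most

$$
1-\frac1e+O\Big(\frac qK\log\frac{2K}q\Big), \tag{1.3}
$$

with an absolute constant. The formulation may use any auxiliary variables, and need not be symmetric or efficiently constructible. Conversely, a linear formulation of size $O(n^{q+2})$ has ratio at least $\beta_q$ for each integer $q<K$.

We know of no earlier bound of this kind for the location problem. For constant $\varepsilon$, some bound $n^{c(\varepsilon)K}$ could presumably be obtained by combining the reductions above with [17]. The point of (1.3) is that the exponent is nearly linear in $\varepsilon$, even when $\varepsilon$ is of order $(\log K)/K$.

For questions (b) and (c), with bounds computed from (1.1), there is no logarithmic loss. For $1/K\le\varepsilon<1/e$, the number of cuts or subproblems needed in the worst case for the ratio $1-1/e+\varepsilon$ is $n^{\Theta(\varepsilon K)}$, whatever disjunctions on $y$ are allowed. With branching on variables, any fixed ratio above $\beta_q$ requires $\Omega(n^{q+1})$ subproblems.

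In Section 2 we define formulations and give one that attains $\beta_q$. Section 3 constructs location problems in which each client is awarded to a facility by a knockout tournament. This construction and its analysis are the main new ingredients of (1.3), which is proved in Section 4. Section 5 treats Benders cuts and general disjunctions, and Section 6 treats branching on variables. Logarithms are to base 2, and $[K]=\{1,\dots,K\}$.

## 2. Formulations and an extended linear program

A *formulation of size $R$* for given $m,n,K$ consists of a set

$$
\{X:\ X \text{ is an } R\times R \text{ positive semidefinite matrix satisfying given linear equations}\}
$$

and an affine map from this set to $(x,y)$-space whose image contains every integer point of $P$. A linear formulation with $R$ inequalities and bounded image is the special case in which $X$ is the diagonal matrix of slacks. Let $U(C)$ be the supremum of $C\cdot x$ over the image. The *ratio* of the formulation is the largest $\alpha$ such that $V(C)\ge\alpha U(C)$ for all $C\ge0$.

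For each $q$-subset $S$ of $N$, let $P_S$ be the face of $P$ on which $y_j=1$ for $j\in S$. Consider the linear system

$$
\begin{aligned}
&(x,y)=\sum_S(x^S,y^S),\qquad (x^S,y^S)\in\mu_SP_S,\qquad \mu_S\ge0,\qquad\sum_S\mu_S=1,\\
&\sum_{S\ni j}x^S_{ij}=\frac qK\,x_{ij}\qquad\text{for all } i,j.
\end{aligned} \tag{2.1}
$$

The first line is the disjunctive construction of Balas [3]. The second is a consistency condition in the manner of Sherali and Adams [23]. It replaces the branching order of [20], which depends on $C$.

**Theorem 1.** *For integers $0\le q<K$, system (2.1) is a formulation of size $O(mn^{q+1})$ and ratio at least $\beta_q$.*

**Proof.** An integer point $(x,y)$ extends to a solution of (2.1): take $\mu$ uniform on the $q$-subsets of the open facilities and $(x^S,y^S)=\mu_S(x,y)$.

For the ratio we use the greedy argument of [7, 20]. For $T\subseteq N$ put $u_i=\max_{j\in T}c_{ij}$, with $u_i=0$ if $T=\emptyset$. Since $c_{ij}\le u_i+(c_{ij}-u_i)^+$, every point of $P$ satisfies

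$$
C\cdot x\le v(T)+\sum_{j\notin T}\big(v(T\cup\{j\})-v(T)\big)y_j. \tag{2.2}
$$

If the point lies in $P_S$ and $T\supseteq S$, the $y_j$ in this sum total at most $K-q$. Hence a greedy step from $T$ gains at least $(C\cdot x-v(T))/(K-q)$. Let $\varphi=(1-1/(K-q))^{K-q}$. After $K-q$ steps from $S$ we obtain $V\ge(1-\varphi)\,C\cdot x+\varphi\,v(S)$.

Apply this to each point $(x^S,y^S)/\mu_S$ with $\mu_S>0$, and average with weights $\mu_S$. Since

$$
\sum_S\mu_Sv(S)\ge\sum_S\sum_i\sum_{j\in S}c_{ij}x^S_{ij}=\frac qK\,C\cdot x,
$$

we get $V\ge(1-\varphi+\varphi q/K)\,C\cdot x=\beta_q\,C\cdot x$. ∎

For lower bounds we use the standard factorization argument [14, 24]. The *psd rank* of a matrix $(M_{wz})$ is the least order of positive semidefinite matrices $A_w,B_z$ with $M_{wz}=\operatorname{tr}(A_wB_z)$.

**Proposition 1.** *Suppose a formulation of size $R$ satisfies $U(C^w)\le\theta$ for a family of matrices $C^w$. For any family of integer points $(x^z,y^z)$ of $P$, the matrix $(\theta-C^w\cdot x^z)$ has psd rank at most $R+1$.*

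**Proof.** Restrict to the smallest face of the semidefinite cone containing the feasible set, so that Slater's condition holds. Duality gives $A_w\succeq0$ and $\gamma_w\ge0$ with $\theta-C^w\cdot x=\operatorname{tr}(A_wX)+\gamma_w$ on the feasible set. Evaluate this identity at a preimage of each integer point. ∎

## 3. A family of location problems

Let $t=2^r$, where $r\ge1$ and $2t\le K$, and let $\Sigma$ be a finite alphabet. We call the elements of $[K]$ *groups* and the $2t$-subsets of $[K]$ *cells*. Each group belongs to $D=\binom{K-1}{2t-1}$ cells.

*Facilities.* A facility $j$ consists of a group $a(j)$ and a *label* $\sigma_j$, which assigns a letter of $\Sigma$ to every cell containing $a(j)$. There are $K|\Sigma|^D$ facilities. If $W$ is a tuple of groups that includes $a(j)$, we write $\sigma_j|W$ for the restriction of $\sigma_j$ to the cells containing all groups of $W$.

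*Clients.* Take a complete binary tree with $t$ leaves. A client writes a group $W_s$ on each leaf $s$. For a node $u$, let $W_u$ be the tuple written on the leaves below $u$, and let $h(u)$ be the height of $u$. At each internal node $u$ the client also has a rule that maps every possible restriction $\sigma|W_u$ to "left" or "right".

An *entry* is a pair $(s,j)$ with $a(j)=W_s$. It *wins* if, at every internal node $u$ above $s$, the rule applied to $\sigma_j|W_u$ points towards $s$. The client yields profit 1 to each facility with a winning entry, and 0 to the others.

It remains to specify the rules. We use universal hashing [4] to keep the number of clients small. Choose a prime $p$ between $|\Sigma|^D$ and $2|\Sigma|^D$, and put $H=2t^2K^2$. At each node, number the possible restrictions by distinct residues modulo $p$. There is one client for every choice of

- a tuple $W\in[K]^t$,
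- a multiplier $\kappa\in\{1,\dots,p-1\}$, and
- a direction for each pair of an internal node and a residue modulo $H$.

At node $u$, restriction number $z$ receives the direction of the pair $(u,(\kappa z\bmod p)\bmod H)$. For fixed $K$ the number $m$ of clients is $O(|\Sigma|^D)$.

Choosing a winner by a random function of a shared value is the idea of Feige's partition systems [13]. Labels that are compared on the common part of overlapping domains appear in [10, 18]. Here the choice is spread over $r$ rounds, and the rounds nearer the leaves examine more of the label. Agreement in the rounds near the root is then worth very little.

**Lemma 1.** *Let $z$ assign a letter to every cell, and let $T_z$ consist of the $K$ facilities whose labels are restrictions of $z$. Every client has exactly one winning entry from $T_z$. Assigning it to the corresponding facility gives each member of $T_z$ exactly $m/K$ clients.*

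**Proof.** At each node all entries from $T_z$ present the same restriction, so the rules select a single path from the root. For fixed $W$ and $\kappa$, the final leaf of this path is uniformly distributed. Average over $W$. ∎

We denote this assignment by $x^z$.

Now let $T$ be any set of at most $K$ facilities, and consider only its entries. A *class* at $u$ is a maximal set of entries below $u$ with the same restriction to $W_u$. Classes at leaves are singletons. A class $Z$ at an internal node is a union of classes at its two children, which we call its *subclasses*. Let $\nu(Z)$ be the smaller of the numbers of entries of $Z$ on the left and on the right. Let $\nu_u$ be the sum of $\nu(Z)$ over the classes at $u$.

**Lemma 2.** *Fix $W$ and suppose that there are $\lambda t$ entries. If the directions given to the classes at all internal nodes are independent and uniform, then*

$$
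\Pr[\text{no entry wins}]\ \ge\ e^{-\lambda}-\frac{\lambda}{2t}-\frac2t\sum_u2^{-h(u)}\nu_u, \tag{3.1}
$$

*where the sum is over internal nodes.*

**Proof.** For a class $Z$ at $u$, let $F(Z)$ be the probability that every entry of $Z$ loses at $u$ or below. At a leaf $F(Z)=0$. Distinct classes at one node depend on disjoint sets of directions, so

$$
F(Z)=\tfrac12\prod_{Z'\text{ left}}F(Z')+\tfrac12\prod_{Z'\text{ right}}F(Z'),
$$

where $Z'$ ranges over subclasses. Put $\delta=2^{-h(u)}$. Define $\epsilon(Z)=0$ at leaves, and otherwise

$$
\epsilon(Z)=\tfrac12\sum_{Z'}\epsilon(Z')+2\delta^2\nu(Z).
$$

We claim that for some integer $f$ with $0\le f\le|Z|$,

$$
F(Z)\ge(1-\delta)^fe^{-\delta(|Z|-f)}-\epsilon(Z). \tag{3.2}
$$

At a leaf take $f=1$. For the induction we use the fact that lowering factors in $[0,1]$ lowers their product by at most the sum of the changes.

Suppose the right side of $Z$ is the smaller, with $\nu=\nu(Z)$ entries. By induction, apart from the errors $\epsilon(Z')$, each side contributes a product with one factor $1-2\delta$ or $e^{-2\delta}$ per entry. On each side replace $\nu$ of the factors $1-2\delta$ by $e^{-2\delta}$, or all of them if there are fewer. Each replacement changes the product by at most $2\delta^2$. The right product is now $e^{-2\delta\nu}$. The left product is $(1-2\delta)^fe^{-2\delta g}$, where $g\ge\nu$ and $f+g+\nu=|Z|$. Therefore

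$$
F(Z)+\epsilon(Z)\ge e^{-2\delta\nu}\,\frac{\psi(2)+\psi(0)}2,\qquad\text{where }\psi(\xi)=(1-\delta\xi)^fe^{-\delta\xi(g-\nu)}.
$$

On $[0,2]$ the function $\psi$ is a product of nonnegative, nonincreasing convex functions, and so is convex. The right side is thus at least $e^{-2\delta\nu}\psi(1)$, which proves (3.2).

Multiply (3.2) over the classes at the root, and replace each factor $1-1/t$ by $e^{-1/t}$. These replacements cost at most $\lambda t/(2t^2)$. An error created at height $h$ is halved $r-h$ times on its way to the root. The errors therefore total $\sum_u2\cdot4^{-h(u)}\nu_u\cdot2^{h(u)}/t$, and (3.1) follows. ∎

Call a nonempty set $\Gamma$ of facilities *tangled* if every $j\in\Gamma$ has the following property. For at least half of the cells $Q$ containing $a(j)$, there is $j'\in\Gamma$ with $a(j')\in Q-\{a(j)\}$ and $\sigma_{j'}(Q)=\sigma_j(Q)$.

**Lemma 3.** *Let $W$ be uniformly random. If $T$ has no tangled subset, then $\mathbb E\,\nu_u\le4^{h(u)}/t$ for every internal node $u$.*

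**Proof.** Let $d=2^{h(u)}$, and suppose $\mathbb E\,\nu_u>d^2/t$. For each value of $W_u$, fix a matching of $\nu_u$ left entries to right entries of the same class. Discard the pairs whose two facilities have the same group. Their expected number is at most $|T|(d/2)^2/K^2\le d^2/(2t)$.

Let $\omega(j,j')$ be the expected number of remaining pairs that join an entry of $j$ to an entry of $j'$. Then $\omega$ is symmetric, and its sum over ordered pairs exceeds $d^2/t$. Starting from $\Gamma=T$, repeatedly delete a facility $j$ for which

$$
\omega(j,\Gamma):=\sum_{j'\in\Gamma}\omega(j,j')<\frac{d^2}{2tK}.
$$

Each deletion lowers the total by less than $d^2/(tK)$. The process therefore ends with $\Gamma\ne\emptyset$.

Fix $j\in\Gamma$. Choose a random leaf $s$ below $u$, write $a(j)$ on it, and fill the other $d-1$ leaves independently and uniformly. The probability that $(s,j)$ is matched to an entry from $\Gamma$ is $(K/d)\,\omega(j,\Gamma)\ge d/(2t)$. In $2t/d$ independent trials this happens at least once with probability at least $1-1/e>1/2$.

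The trials involve at most $1+(2t/d)(d-1)\le2t$ groups. Complete these groups at random to a cell $Q$. By symmetry, $Q$ is uniform among the cells containing $a(j)$. If some trial matches $j$ to $j'$, then $Q$ contains the whole tuple of that trial, so $a(j')\in Q$ and $\sigma_{j'}(Q)=\sigma_j(Q)$. Thus $\Gamma$ is tangled, a contradiction. ∎

**Proposition 2.** *If $|T|\le K$ and $T$ has no tangled subset, then*

$$
\frac{v(T)}m\le\gamma_r:=1-\frac1e+\frac{2r+1}t.
$$

**Proof.** Two distinct restrictions at a node receive the same residue modulo $H$ with probability at most $2/H$. Indeed, the difference of their images modulo $p$ must be one of at most $2(p-1)/H$ nonzero multiples of $H$, and each multiple determines $\kappa$. There are at most $K$ classes at each node. So, for each $W$, the hypothesis of Lemma 2 holds for all but a fraction $tK^2/H=1/(2t)$ of the multipliers.

Now average (3.1) over $W$. We have $\mathbb E\lambda\le1$, and hence $\mathbb Ee^{-\lambda}\ge1/e$. There are $t/2^h$ nodes of height $h$, so Lemma 3 gives $\mathbb E\sum_u2^{-h(u)}\nu_u\le r$. The fraction of clients with no winning entry is thus at least $1/e-1/(2t)-2r/t-1/(2t)$. ∎

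## 4. A lower bound for all linear and semidefinite formulations

For $f:\{0,1\}^k\to\mathbb R_+$, let $\deg_{\rm sos}f$ be the least $d$ such that $f$ is a sum of squares of functions of degree at most $d/2$. We use the following theorem of Lee, Raghavendra and Steurer.

**Proposition 3** [17, Theorem 1.8]. *For each $f:\{0,1\}^k\to\mathbb R_+$ there is $c_f>0$ such that, for $M\ge2k$, the matrix*

$$
\big(f(w_{z_1},\dots,w_{z_k})\big),\qquad w\in\{0,1\}^M,\quad 1\le z_1<\dots<z_k\le M,
$$

*has psd rank at least $c_f(M/\log M)^{(\deg_{\rm sos}f-2)/4}$.*

We shall impose linear equations on the labels that exclude tangled sets, although sums of squares of low degree cannot detect any inconsistency among them. First take $\Sigma=\mathbb F_2^\ell$, where $\ell$ is a multiple of 16. A label then consists of $b=\ell D$ bits.

**Lemma 4.** *If $\ell$ is large enough, there are systems $H_a\sigma=h_a$, $a\in[K]$, each of $15b/16$ equations over $\mathbb F_2$, such that*

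(a) *every sum of a nonempty set of rows of $H_a$ has at least $b/200$ ones;*

(b) *there is no tangled set of at most $K$ facilities all of which satisfy the systems of their groups.*

**Proof.** Choose all coefficients and right-hand sides independently and uniformly. The binary entropy of $1/200$ is less than $0.05$. Hence (a) fails with probability at most $K\,2^{15b/16}\,2^{-0.95b}$, which tends to zero.

Consider a tangled set of at most $K$ facilities. In each group select a maximal affinely independent family of its labels, and call these labels *basic*. The *pattern* of the set records:

- the groups of its members, and which labels are basic;
- the expression of every other label as an affine combination of basic labels of its group;
- for each basic label, a set of at least half of its cells and, for each of these cells, a partner $j'$ as in the definition of a tangled set.

The number of patterns is bounded independently of $\ell$.

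Fix a pattern with $k$ basic labels. It prescribes at least $kD/2$ equations $\sigma_j(Q)=\sigma_{j'}(Q)$, with $j$ basic and with distinct pairs $(j,Q)$. Under a random division of the groups into two parts, each equation has probability $1/4$ of having $a(j)$ in the first part and $a(j')$ in the second. Some division therefore has at least $kD/8$ such equations. They determine that many letters of basic labels in the first part from the basic labels in the second. So at most $2^{7kb/8}$ choices of the basic labels fit the pattern.

By affine independence, each choice satisfies its systems with probability $2^{-15kb/16}$. The probability that the pattern occurs is at most $2^{-kb/16}$. A union bound over patterns completes the proof. ∎

Fix such systems. Regard an assignment of letters to all cells as a point $\zeta\in\{0,1\}^k$, where now $k=\ell\binom K{2t}$. Let $g(\zeta)$ be the fraction of groups whose system is satisfied by the restriction of $\zeta$. The members of $T_\zeta$ that satisfy their systems serve at least $g(\zeta)m$ clients, by Lemma 1. By Lemma 4(b) and Proposition 2, it follows that $g\le\gamma_r$.

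The next proof adapts the argument of Grigoriev [15] and Schoenebeck [22].

**Lemma 5.** *Suppose $K\ge10^7t$ and $\gamma_r\le\theta<1$. Then*

$$
\deg_{\rm sos}(\theta-g)>\Delta:=\frac{Kb}{10^6t}.
$$

**Proof.** Put $p_0=K/(800t)$. Two groups lie together in at most $2tD/K$ cells. So, within a set of at most $p_0$ groups, each group shares at most $b/400$ bits with the others. By Lemma 4(a), a sum of equations that involves exactly $p'\le p_0$ groups has at least $p'b/400$ nonzero coefficients.

Call $\alpha\in\mathbb F_2^k$ *short* if it is the left side of a sum of equations involving at most $p_0/2$ groups. The bound just proved shows that this sum is unique. Let $s(\alpha)$ be $1$ or $-1$ according as its right side is 0 or 1. The same bound shows that if $\alpha,\alpha'$ are short and $\alpha+\alpha'$ has at most $\Delta$ ones, then $\alpha+\alpha'$ is short and $s(\alpha+\alpha')=s(\alpha)s(\alpha')$. Here we use $\Delta\le p_0b/800$.

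Write $\chi_\alpha(\zeta)=(-1)^{\alpha\cdot\zeta}$. Define a linear functional by $\Lambda(\chi_\alpha)=s(\alpha)$ for short $\alpha$, and $\Lambda(\chi_\alpha)=0$ otherwise. Then $\Lambda(1)=1$. The indicator of the system of group $a$ is the average of $s(\alpha)\chi_\alpha$ over the row space of $H_a$. Hence $\Lambda(g)=1$ and $\Lambda(\theta-g)<0$.

On vectors with at most $\Delta/2$ ones, the relation "$\alpha+\alpha'$ is short" is an equivalence relation. Choose a representative $\alpha_E$ of each class $E$. If $\phi=\sum\phi_\alpha\chi_\alpha$ has degree at most $\Delta/2$, then

$$
\Lambda(\phi^2)=\sum_E\Big(\sum_{\alpha\in E}\phi_\alpha\,s(\alpha+\alpha_E)\Big)^2\ge0.
$$

Thus $\theta-g$ is not a sum of such squares. ∎

**Theorem 2.** *Let $K$ be a positive integer and let $1\le q\le K$ be real. For all sufficiently large $n$, every formulation of size at most $n^q$ for $n$ clients and $n$ facilities has ratio at most*

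$$
\alpha=1-\frac1e+10^8\,\frac qK\log\frac{2K}q.
$$

*This remains true if the ratio is measured only on 0–1 matrices.*

**Proof.** We may assume $\alpha<1$, so that $K/q>10^8$. Let $t=2^r$ be the largest power of two not exceeding $K/(10^7q)$. Then

$$
\gamma_r\le1-\frac1e+\frac{3r}t<\alpha .
$$

Put $\theta=\gamma_r/\alpha$, so that $\gamma_r\le\theta<1$. Fix $\ell$ and systems as in Lemma 4. None of these choices depends on $n$.

We now replace every bit by a pointer into a table, a device due to Raz and McKenzie [21]. Use the construction of Section 3 with $\Sigma=[M]^\ell$. It has $O(M^b)$ clients and facilities. Take $M$ as large as possible subject to both numbers being at most $n$, so that $M=\Omega(n^{1/b})$. Let $m_0$ be the number of clients of the construction. Pad the matrix to order $n$ with zero rows and columns.

For $w\in\{0,1\}^M$ and a label $\sigma$, let $w\circ\sigma$ be the binary label obtained by replacing each pointer by the bit of $w$ that it selects. Call $j$ *admissible* if $w\circ\sigma_j$ satisfies the system of $a(j)$. Form $C^w$ by setting to zero the columns of all inadmissible facilities.

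A tangled set of admissible facilities would map under $w$ to a tangled set of binary labels satisfying their systems. Lemma 4(b) and Proposition 2 therefore give

$$
V(C^w)\le\gamma_rm_0\qquad\text{for every }w. \tag{4.1}
$$

An assignment of letters to cells is now a vector $z\in[M]^k$. Lemma 1 gives an integer point $(x^z,y^z)$ of $P$, where the padding clients are assigned to any open facility. This point does not depend on $w$. Each member of $T_z$ earns $m_0/K$ if it is admissible and nothing otherwise. Hence

$$
C^w\cdot x^z=m_0\,g(w_{z_1},\dots,w_{z_k}). \tag{4.2}
$$

Suppose a formulation of size $R$ has ratio at least $\alpha$ on 0–1 matrices. By (4.1), $U(C^w)\le\theta m_0$ for all $w$. By (4.2) and Proposition 1, the matrix of Proposition 3 for $f=\theta-g$ has psd rank at most $R+1$. Lemma 5 now yields

$$
R+1\ge c_f\,(M/\log M)^{(\Delta-2)/4}.
$$

Since $\Delta\ge10qb$ and $M=\Omega(n^{1/b})$, we have $R>n^{2q}$ for all large $n$. ∎

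Choosing $q$ in Theorems 1 and 2 in terms of $\varepsilon$ gives the following.

**Corollary 1.** *There is an absolute constant $c>0$ with this property. Fix $K$ and $0<\varepsilon<1/e$ with $c\varepsilon K\ge\log(1/\varepsilon)$. For $m=n$ sufficiently large, the least size of a linear formulation with ratio at least $1-1/e+\varepsilon$ lies between*

$$
n^{c\varepsilon K/\log(1/\varepsilon)}\quad\text{and}\quad O(n^{e\varepsilon K+3}).
$$

*The same bounds hold for semidefinite formulations.*

## 5. Constraint generation and general disjunctions

Cuts and search trees are chosen after $C$ is known, so Theorem 2 does not apply to them. Let

$$
Y=\Big\{y\in[0,1]^n:\sum_jy_j=K\Big\},\qquad L(y)=\max\{C\cdot x:(x,y)\in P\}.
$$

For a 0–1 matrix, $L(y)=\sum_i\min(1,\sum_jc_{ij}y_j)$.

A family of convex subsets of $Y$ *certifies* the ratio $\alpha$ if its union contains every integer point of $Y$ and $\alpha L(y)\le V$ on each member. This definition grants the algorithm an optimal incumbent. The leaves of a branch-and-bound tree for (1.1) that closes the gap to $\alpha$ form such a family, whatever disjunctions on $y$ it uses.

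Benders cuts also give such a family. Suppose the cuts are $\eta\le G(y)$, with $G$ affine and $G\ge L$ on $Y$. The inequalities (2.2) used in [20] are of this type. If the integer master problem has value $U\le V/\alpha$, then the sets $\{y\in Y:G(y)\le U\}$ certify $\alpha$.

We bound the number of integer points in one member. Counting arguments of this kind are used for other problems in [9].

**Theorem 3.** *Fix integers $0\le q<K$ and a ratio $\alpha>\beta_0/(1-q/K)$. For all large $n$ there is a 0–1 instance with $n$ facilities and $O(\log n)$ clients on which every family certifying $\alpha$ has $\Omega(n^{q+1})$ members.*

**Proof.** Choose an integer $s\ge2$ and $\eta>0$ such that

$$
\alpha\,(1-q/K-s^{-1/2}-\eta)>\beta_0+\eta.
$$

Let the entries of $C$ be independent, each equal to 1 with probability $1/K$. By Hoeffding's inequality and a union bound, some matrix with $O(\log n)$ rows has the following property. On every set of at most $Ks$ columns, the empirical distribution of the rows is within $\eta$ of the product distribution in total variation. In particular, $V\le(\beta_0+\eta)m$.

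Suppose a member of the family contains the characteristic vectors of $s$ sets that have a common kernel of size at most $q$ and are otherwise disjoint. It then contains their average $y$. Under the product distribution, the sum of $c_{ij}y_j$ outside the kernel has mean between $1-q/K$ and 1, and variance at most $1/s$. Thus $L(y)\ge(1-q/K-s^{-1/2}-\eta)m$, contrary to $\alpha L(y)\le V$.

We finish with the argument of Erdős and Rado [11]. Consider the $K$-sets in one member. For $|S|\le q$, take a maximal collection of them that contain $S$ and are otherwise disjoint. It has fewer than $s$ sets, so it uses fewer than $Ks$ elements outside $S$. Every $K$-set of the member that contains $S$ includes one of these elements. Applying this $q+1$ times from $S=\emptyset$ shows that the member has at most $(Ks)^{q+1}n^{K-q-1}$ integer points. The family must cover all $\binom nK$ of them. ∎

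For $q\le K/2$ we have $\beta_0/(1-q/K)<1-1/e+(2q+1)/K$. Given $1/K\le\varepsilon<1/e$, take $q=\lfloor(\varepsilon K-1)/2\rfloor$. Then the ratio $1-1/e+\varepsilon$ requires $\Omega(n^{\varepsilon K/3})$ cuts or leaves. By [20] and (1.2), $O(n^{\lceil e\varepsilon K\rceil})$ suffice. Thus no choice of Benders cuts improves the exponent in [20] by more than a constant factor.

## 6. Branching on variables

When every disjunction has the form $y_j=0$ or $y_j=1$, the exact answer can be found. Fix $0\le q\le K-2$ and put $p=1/(K-q)$.

The construction is suggested by the following observation. Give $q$ facilities distinct random colors from a set of $K$ colors. Give $K-q$ further facilities independent colors from those that remain. A specified color then appears with probability exactly $\beta_q$. We need a finite instance that looks like this after any $q$ branching decisions, but contains no better configuration.

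By a *$k$-coloring* of a finite set $J$ we mean a random map $\chi:J\to\mathbb Z_k$, with rational probabilities, whose law is unchanged by adding a constant to all colors. It is *$\eta$-sparse* if the following holds. For every nonempty $T\subseteq J$ with $|T|\le K$, and every $R\subseteq J-T$ with $|R|\le1$, some $j\in T$ satisfies

$$
\Pr[\chi(j)=0,\ E]\le p\Pr[E]+\eta \tag{6.1}
$$

for all events $E$ determined by the colors of $(T\cup R)-\{j\}$.

Let $\chi'$ be a $(k-1)$-coloring of $J'$, where $k-1\ge K-q$. Its *cone* is the following $k$-coloring of $J'$ and a new element, the *apex*. Identify the colors of $\chi'$ with the nonzero elements of $\mathbb Z_k$, give the apex color 0, and add a uniform constant to all colors.

If $\chi'$ is $\eta$-sparse, so is its cone. When $T$ meets $J'$, condition on the added constant and apply (6.1) to $\chi'$. When $T$ consists of the apex, its conditional probability of having color 0, given one other color, is at most $1/(k-1)\le p$.

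The next lemma makes every element an apex. It uses homology covers of graphs of large girth, whose walls were used to separate distant vertices by Arzhantseva, Guentner and Špakula [1].

**Lemma 6.** *Let $\chi'$ be an $\eta'$-sparse $(k-1)$-coloring of $J'$, where $k-1\ge K-q$, and let $\eta>0$. There is an $(\eta'+\eta)$-sparse $k$-coloring of a finite nonempty set $J$ with this property. Each $a\in J$ has an attached copy of $J'$ in $J-\{a\}$ on which, with $a$ as apex, the law of the colors is within $\eta$ of the cone in total variation.*

**Proof.** Let $I$ consist of $J'$ and the apex. Choose a rational $\gamma\in(0,1)$ with $|I|\gamma\le\eta/2$, and then an integer $g$ with $(K+1)^2(1-\gamma)^g\le\eta/2$.

Take a connected $|I|$-regular bipartite graph $G$ of girth greater than $Kg$ [12]. Call its two sides *blocks* and *points*, and orient its edges from blocks to points. By König's theorem we can give each edge a *role* in $I$ so that every role occurs once at each vertex.

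Fix a vertex $v_0$. The vertices of the cover $\widetilde G$ are the pairs $(v,z)$, where $z\in\mathbb Z_k^{E(G)}$ is a flow modulo $k$ sending one unit from $v_0$ to $v$. An edge $e=(B,v)$ gives edges from $(B,z)$ to $(v,z+\mathbf 1_e)$. Let $J$ be the set of vertices over points. Each $a\in J$ is joined to one block by an edge with the role of apex. The other neighbors of that block form its copy of $J'$.

To color $J$, *cut* each edge of $G$ independently with probability $\gamma$. Two elements lie in the same *piece* if their flows agree on all cut edges. For each piece, independently, draw a uniform $c\in\mathbb Z_k$ and one independent sample of the cone for each block of $G$. Write each sample on the edges of its block according to their roles, obtaining $\xi\in\mathbb Z_k^{E(G)}$. On that piece put

$$
\chi(v,z)=c+\sum_ez_e\xi_e.
$$

Suppose no edge at $B$ is cut. The neighbors of $(B,z)$ then lie in one piece. Their colors are the sample for $B$ plus a uniform constant independent of $\xi$, so they have the law of the cone. This proves the assertion about attached copies.

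It remains to prove sparsity. Call two elements *near* if their flows differ on fewer than $g$ edges. The difference is then supported on a forest. It is therefore the unit flow along a path, which lifts to a path joining the two elements in $\widetilde G$.

Given $T$ and $R$, let $T_1$ be a component of $T\cup R$ under nearness that meets $T$. Except with probability $\eta/2$, no element of $T_1$ shares a piece with an element of $(T\cup R)-T_1$. If $T_1$ is a single element, its color is then uniform and independent of the others, and (6.1) follows.

Otherwise $T_1$ is connected by at most $K$ lifted paths. By the girth assumption, their union is a tree that projects injectively to $G$. Root this tree at the element of $R$ if that element is in $T_1$, and at any element of $T_1$ if not. Let $B$ be a deepest block of the tree, $\rho$ its parent and $T_B$ its set of children. These children are leaves, so $\emptyset\ne T_B\subseteq T$. Choose $j\in T_B$ by the $\eta'$-sparsity of the cone, applied to $T_B$ and $\{\rho\}$.

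Condition on a set of cuts that separates $T_1$ as above and cuts no edge at the projection of $B$. This excludes probability at most $\eta$. The colors around $B$ now have the law of the cone. Consider any element of $(T\cup R)-T_B$. Either it lies in another piece, or its color differs from $\chi(\rho)$ by a signed sum of values $\xi_e$ from other blocks. So all these colors are functions of $\chi(\rho)$ and of random variables independent of the colors around $B$. Conditioning on those variables and averaging gives (6.1) with error $\eta'$. The excluded cuts add at most $\eta$. ∎

**Theorem 4.** *Fix $0\le q\le K-2$ and $\alpha>\beta_q$. For all large $n$ there is a 0–1 instance with $n$ facilities, and a number of clients independent of $n$, on which every tree that branches on the variables $y_j$ and certifies $\alpha$ has $\Omega(n^{q+1})$ leaves.*

**Proof.** Choose $\eta>0$ with $\alpha(1-K\eta)>\beta_q+K^2\eta$. Let $J_0$ have at least $K/\eta^2$ elements, colored independently and uniformly with $K-q$ colors. This coloring is 0-sparse. Apply Lemma 6 $q$ times to obtain sets $J_1,\dots,J_q$. The last has a $q\eta$-sparse $K$-coloring.

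Take $J_q$ as the set of facilities. Take the outcomes of the coloring as clients, repeated in proportion to their probabilities. A facility earns 1 from a client if its color is 0.

Apply (6.1) repeatedly to a $K$-set, with $E$ the event that no other remaining element has color 0. Stop when $q$ elements remain. These all avoid color 0 with probability at least $1-q/K$. The whole set therefore avoids it with probability at least $(1-p)^{K-q}(1-q/K)-K^2\eta$. Hence

$$
V\le(\beta_q+K^2\eta)m. \tag{6.2}
$$

A *chain* is formed by choosing an element of $J_q$, then an element of its attached copy of $J_{q-1}$, and so on. It has $q$ chosen elements and ends with a copy of $J_0$. Put $y_j=1$ on the chosen elements, $y_j=(K-q)/|J_0|$ on the final copy, and $y_j=0$ elsewhere.

The law of the colors on a chain is within $q\eta$ of the iterated cone. In the iterated cone, suppose no chosen element has color 0. The total weight of color 0 on the final copy then has mean 1 and variance at most $\eta^2$. It follows that

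$$
L(y)\ge(1-K\eta)m>V/\alpha. \tag{6.3}
$$

Now replace each facility by $s=\lfloor n/|J_q|\rfloor$ duplicates, and pad with zero columns. This does not affect (6.2). Consider a tree certifying $\alpha$. We may assume that no variable is branched on twice along a path.

Mark one duplicate of each facility, independently and uniformly. Walk down the tree while maintaining a *current set*, initially $J_q$. At a branching on $y_j$, choose $y_j=1$ if $j$ is the marked duplicate of an element of the current set, and choose $y_j=0$ otherwise. After each of the first $q$ choices of 1, replace the current set by the copy attached to the chosen element. Stop at the $(q+1)$st choice of 1.

Before the walk stops, no marked duplicate in the current set has been fixed. The choices made so far can thus be completed to a chain. Its point $y$, placed on marked duplicates, is feasible at the current node. By (6.3) that node is not a leaf, so the walk always makes $q+1$ choices of 1.

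A given stopping node is reached only if $q+1$ specified duplicates of distinct facilities are marked. This has probability $s^{-(q+1)}$. Stopping nodes are pairwise incomparable, so the tree has at least $s^{q+1}$ leaves. ∎

Theorem 5 of [20] certifies $\beta_{q+1}$ with $O(n^{q+1})$ leaves, and its partitions can be carried out by branching on variables. We obtain:

**Corollary 2.** *Fix $0\le q\le K-2$ and $\beta_q<\alpha\le\beta_{q+1}$. In the worst case over instances with $n$ facilities, the smallest tree for (1.1) that branches on the $y_j$ and certifies $\alpha$ has $\Theta(n^{q+1})$ leaves.*

## 7. Conclusion

For fixed $K$, the explicit structure of the location problem offers little beyond the guarantees of [20] in any of the three models studied here. Other rules for branching on variables gain nothing in the worst case. Other disjunctions and other Benders cuts gain at most a constant factor in the exponent. Arbitrary linear and semidefinite formulations gain at most a factor of order $\log(1/\varepsilon)$ in the exponent.

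We have not determined whether this last factor can be removed. It arises from the $r$ rounds of the tournament, each of which contributes $2/t$ in Proposition 2. We have made no attempt to optimize the constant in Theorem 2. Our bounds also do not cover search trees whose relaxations are strengthened by cutting planes that depend on the profits.
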